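\documentclass{article}

\usepackage{a4wide}
\usepackage{amsthm,amsfonts,amssymb,amsmath,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{An Averaged Noether Theorem with Sharp Rates\\
for Lipschitz Minimizers and Weierstrass Extremals\\
of Variational Problems with Time Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far the DuBois--Reymond condition can fail along Lipschitz
trajectories of a variational problem with one constant delay. The Lagrangian
need not be convex; it is assumed bounded near the trajectory, together with its
first two derivatives. Summed over $N$ consecutive delay periods, the error
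in that condition is $O(N/\log N)$ for extremals that satisfy the Weierstrass
condition, and $O(\sqrt N)$ for strong local minimizers. The same estimates hold
for the Noether quantities of symmetries that preserve the delay and have bounded
generators. Both rates are attained by smooth autonomous Lagrangians. If
derivatives of all orders are required to be bounded, the first rate is still
attained, and minimizers still reach $\sqrt{N/\log N}$. The energy estimates
extend to higher-order problems.
\end{abstract}

% ------------------------

\section{Introduction}

A Lipschitz solution of the Euler--Lagrange equation of an autonomous problem need
not conserve energy. Without delays the remedy is well understood. Noether's
theorem holds along the extremals that satisfy the DuBois--Reymond condition
\cite{T}. That condition follows from the Weierstrass maximum condition
\cite{PBGM}, so it holds along every Lipschitz strong local minimizer.

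Frederico, Odzijewicz and Torres \cite{FOT}, following \cite{FT}, asked for the
same theory with a time delay. They observed that Lipschitz extremals can violate
the proposed conservation laws, and they restricted attention to extremals that
satisfy a delayed DuBois--Reymond condition. However, that condition is not
necessary for optimality, even for smooth minimizers (Example~\ref{ex:1}).
Later work adds a hypothesis on the trajectory \cite{SMT}, or replaces the
conservation law by a balance law with a flux between consecutive delay periods
\cite{DKM}; see also \cite{BS} for nonlocal Lagrangians. When the Lagrangian
contains the delayed velocity, this flux involves the acceleration, and it is not
defined for Lipschitz functions. On a finite horizon one can instead stack all the
delay periods into a problem without delay \cite{Gu}. This yields a single law for
the sum of the energy over the whole horizon. It says nothing about shorter
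stretches, and it is lost on an infinite horizon. The question behind \cite{FOT}
thus remains: what is left of Noether's theorem for a Lipschitz minimizer?

We show that the conservation law survives on average, and we find the exact rate.
Let $D_N$ be the error in the DuBois--Reymond condition between two instants at
most one delay apart, summed over $N$ consecutive delay periods. Under uniform
bounds on the velocity and on two derivatives of the Lagrangian, the largest
possible order of $|D_N|$ is as follows.
\begin{center}
\begin{tabular}{lcc}
Lipschitz trajectories & without delay & with delay\\ \hline
Euler--Lagrange extremals & $N$ & $N$\\
extremals satisfying the Weierstrass condition & $0$ & $N/\log N$\\
strong local minimizers (with a fixed radius) & $0$ & $\sqrt N$
\end{tabular}
\end{center}
There are three consequences. First, the Noether quantities of \cite{FOT} become
constants of motion after averaging over delay periods, for symmetries that
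preserve the delay, and no DuBois--Reymond hypothesis is needed. Second, minimizers
obey no general balance law whose flux is controlled by those bounds. Third, in
contrast with the classical case, the energy law of minimizers does not follow from
the maximum principle.

The paper proceeds as follows. Section~\ref{sec:prelim} fixes the setting, and
Section~\ref{sec:ex} gives two elementary examples. The estimates
(Theorem~\ref{thm:main}) and the Noether theorem (Theorem~\ref{thm:noether}) are
proved in Section~\ref{sec:main}. Section~\ref{sec:sharp} shows that both rates are
optimal (Theorems~\ref{thm:sharpW} and~\ref{thm:sharpM}). Higher-order problems are
treated in Section~\ref{sec:HO}.

% ------------------------

\section{Preliminaries}
\label{sec:prelim}

Let $\tau>0$ and $L\in\mathcal C^2(\R\times\R^{4n})$. As in \cite{FOT},
$\partial_iL$ is the derivative with respect to the $i$th of the five arguments. We write
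\[
[q](t)=\bigl(t,q(t),\dot q(t),q(t-\tau),\dot q(t-\tau)\bigr),
\qquad f^-(t)=f(t-\tau).
\]
We consider the action $\int L[q](t)\,dt$ along Lipschitz functions
$q:\R\to\R^n$, under the following standing hypothesis.

\begin{itemize}
\item[(H)] $|\dot q|\le M$ almost everywhere. Moreover, $L$ and its first and
second derivatives are bounded by $M'$ at all points $(t,x,v,y,w)$ with
$|x-q(t)|\le1$, $|y-q(t-\tau)|\le1$ and $|v|,|w|\le M+1$.
\end{itemize}

Such an $M'$ always exists if $L$ is autonomous and $q$ is bounded. We work on $\R$
only for convenience. The proof of an estimate over $N$ periods uses only those
periods and a few adjacent ones, so it also applies in the interior of a finite horizon.

The momentum and the energy are
\[
p(t)=\partial_3L[q](t)+\partial_5L[q](t+\tau),
\qquad E(t)=p(t)\cdot\dot q(t)-L[q](t).
\]

\begin{definition}[Extremals and Weierstrass extremals]
The function $q$ is an extremal if $p$ has a Lipschitz representative and
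\begin{equation}
\label{eq:EL}
\dot p(t)=\partial_2L[q](t)+\partial_4L[q](t+\tau)\quad\text{a.e.}
\end{equation}
It is a Weierstrass extremal if, in addition, for almost every $t$ and every
finitely supported sequence $(w_k)_{k\in\Z}$ in $\R^n$,
\begin{equation}
\label{eq:W}
\sum_k\Bigl\{L\bigl(t_k,q(t_k),\dot q(t_k)+w_k,q(t_{k-1}),\dot q(t_{k-1})+w_{k-1}\bigr)
-L[q](t_k)-p(t_k)\cdot w_k\Bigr\}\ge0,
\end{equation}
where $t_k=t+k\tau$.
\end{definition}

Inequality \eqref{eq:W} is the maximum condition of the stacked problem
(cf.\ \cite{Gu,BV}). If $L$ is jointly convex in its two velocity arguments, every
extremal satisfies it.

\begin{definition}[Strong local minimizers]
Let $\rho>0$. The function $q$ is a $\rho$-minimizer if
$\int(L[q+h]-L[q])\,dt\ge0$ for every compactly supported Lipschitz $h$ with $|h|\le\rho$.
\end{definition}

The next lemma is standard (cf.\ \cite{Hu,Gu}). We include the short argument.

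\begin{lemma}[First-order conditions]
\label{lem:needle}
Every $\rho$-minimizer is a Weierstrass extremal.
\end{lemma}

\begin{proof}
The vanishing of the first variation gives \eqref{eq:EL}. Let all the $t_k$ be
Lebesgue points of $\dot q$. On $[t_k,t_{k+1}]$ let $h$ start from $0$, have slope
$w_k$ for a short time $\delta$, and then return affinely to $0$. On the short
intervals the action changes by $\delta$ times the sum of the differences of $L$ in
\eqref{eq:W}, up to $o(\delta)$. On the remaining intervals $h$ and $\dot h$ are
$O(\delta)$. By \eqref{eq:EL}, the change there is
$\int\frac{d}{dt}(p\cdot h)\,dt+O(\delta^2)=-\delta\sum_kp(t_k)\cdot w_k+O(\delta^2)$.
Divide by $\delta$ and let $\delta\to0$.
\end{proof}

The DuBois--Reymond condition of \cite{FOT} reads $\dot E=-\partial_1L[q]$.

\begin{definition}[DuBois--Reymond defect]
For $s<t\le s+\tau$ we set
\[
D_N(s,t)=\sum_{k=0}^{N-1}\Bigl\{E(t+k\tau)-E(s+k\tau)
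+\int_s^t\partial_1L[q](r+k\tau)\,dr\Bigr\}.
\]
\end{definition}

Hypothesis (H) gives the trivial bound $D_N=O(N)$. Along a $\mathcal C^2$ extremal,
differentiation gives the balance law (cf.\ \cite{DKM})
\begin{equation}
\label{eq:flux}
\dot E(t)+\partial_1L[q](t)=F(t+\tau)-F(t),\qquad
F=\partial_4L[q]\cdot\dot q^-+\partial_5L[q]\cdot\ddot q^-.
\end{equation}
In that case the sum telescopes, and $D_N$ is bounded in terms of $\sup|\ddot q|$.
We want estimates that involve only the constants in (H).

% ------------------------

\section{Minimizers and extremals may fail to satisfy the DuBois--Reymond
condition with time delay}
\label{sec:ex}

\begin{example}
\label{ex:1}
Let $L=\frac12\dot q^2+\frac12(q^-)^2$. Equation \eqref{eq:EL} is $\ddot q=q$. By
convexity, $q(t)=e^t$ minimizes the action among all compactly supported
variations. Its energy $E(t)=\frac12(1-e^{-2\tau})e^{2t}$ is constant on no
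interval. So the condition of \cite[Corollary~19]{FOT} is not necessary for optimality.
\end{example}

\begin{example}
\label{ex:2}
Let $L=(\dot q^2-1)^2+(\dot q-\dot q^-)^2$. Let $\dot q$ be $\tau$-periodic, equal
to $1$ on $[0,\tau/2)$ and to $0$ on $[\tau/2,\tau)$. Then $p=0$, so $q$ is an
extremal. The energy is $0$ on the first half of each period and $-1$ on the second.
Hence $|D_N(s,t)|=N$ for $0<s<\tau/2<t<\tau$, and the trivial bound cannot be
improved for general extremals.
\end{example}

% ------------------------

\section{Noether's theorem with time delay for Lipschitz minimizers and
Weierstrass extremals}
\label{sec:main}

\begin{theorem}[Averaged DuBois--Reymond condition with time delay]
\label{thm:main}
Assume (H). The following estimates hold for all $N\ge2$ and all $s,t$ outside a
null set with $s<t\le s+\tau$.
\begin{enumerate}
\item[(a)] If $q$ is a Weierstrass extremal, then $|D_N(s,t)|\le CN/\log N$.
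\item[(b)] If $q$ is a $\rho$-minimizer, then $|D_N(s,t)|\le C\bigl(1+\sqrt{N(t-s)}\bigr)$.
\end{enumerate}
The constant $C$ depends only on $n,\tau,M,M'$ and, in (b), on $\rho$.
\end{theorem}

In the proof, all constants have this same dependence. We stack $N$ periods by setting
\[
X(r)=\bigl(q(r+k\tau)\bigr)_{k=0}^{N-1},\qquad V=\dot X,\qquad
P(r)=\bigl(p(r+k\tau)\bigr)_{k=0}^{N-1},
\]
\[
\cL(r,X,V)=\sum_{k=1}^{N-1}L(r+k\tau,X_k,V_k,X_{k-1},V_{k-1}).
\]
Positions and velocities are measured by $\|X\|=\max_k|X_k|$, and momenta by the
dual norm $\|P\|_*=\sum_k|P_k|$. In these norms the first two derivatives of $\cL$
are $O(N)$ near the trajectory. When no arguments are shown, $\cL$ and its partial
derivatives are evaluated at $(r,X(r),V(r))$.

Exactly two terms of the action involve the stack and are missing from $\cL$, namely
those with $k=0$ and $k=N$. We call them the \emph{boundary terms}. By \eqref{eq:EL},
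\begin{equation}
\label{eq:blockEL}
\|P-\cL_V\|_*\le C,\qquad\|\dot P-\cL_X\|_*\le C\quad\text{a.e.}
\end{equation}
Define
\[
S(r)=P(r)\cdot V(r)-\cL,\qquad
H(r)=\max_{\|W\|\le M}\bigl\{P(r)\cdot W-\cL(r,X(r),W)\bigr\}.
\]

\begin{lemma}[Block Hamiltonian]
\label{lem:block}
Let $q$ be a Weierstrass extremal. Then $H$ is $CN$-Lipschitz and $0\le H-S\le C$
almost everywhere. For $s,t$ outside a null set,
\begin{equation}
\label{eq:Delta}
D_N(s,t)=\Delta+O(1),\qquad\text{where }\Delta=H(t)-H(s)+\int_s^t\cL_r\,dr.
\end{equation}
\end{lemma}

\begin{proof}
The function $H$ is a maximum of $CN$-Lipschitz functions, and clearly $H\ge S$.
Apply \eqref{eq:W} with $w_k=W_k-V_k(r)$ for $0\le k<N$ and $w_k=0$ otherwise.
The boundary terms contribute $O(1)$, so $H\le S+C$. Finally,
$S(r)=\sum_{k=0}^{N-1}E(r+k\tau)+L[q](r)$, which gives \eqref{eq:Delta}.
\end{proof}

For part (a) we test the maximum condition at time $r+\delta$ with the velocity at
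time $r$. This produces an area term that may be large for any given $\delta$. By
Plancherel's identity, it cannot be large on many scales at once.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $0<|\delta|\le\delta_0=\min\{\tau,1/(2M+2)\}$. Take $W=V(r)$ in the definition
of $H(r+\delta)$ and expand $\cL$ in $(r,X)$. By \eqref{eq:blockEL} and
Lemma~\ref{lem:block}, for almost every $r$,
\begin{equation}
\label{eq:step}
H(r+\delta)-H(r)+\delta\cL_r\ge
V(r)\cdot\int_r^{r+\delta}\dot P-\dot P(r)\cdot\int_r^{r+\delta}V-C(1+N\delta^2).
\end{equation}
Integrate over $r\in[s,t]$. The left-hand side becomes $\delta\Delta+O(N\delta^2)$.
Let $f$ and $g$ be equal to $V$ and $\dot P$ on $[s,t]$, and to zero elsewhere.
Replacing $V,\dot P$ by $f,g$ in the inner integrals costs $O(N\delta^2)$. Thus
\[
\delta\Delta\ge Q(\delta)-C(1+N\delta^2),\qquad
Q(\delta)=\int_0^\delta\!\!\int_\R\bigl\{f(r)\cdot g(r+u)-g(r)\cdot f(r+u)\bigr\}\,dr\,du.
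\]
With the unitary Fourier transform,
\[
Q(\delta)=2i\int_\R\overline{\hat f(\omega)}\cdot\hat g(\omega)\,
\frac{1-\cos\omega\delta}{\omega}\,d\omega.
\]
In particular $Q$ is even. Using both signs of $\delta$, we obtain
\begin{equation}
\label{eq:scale}
|\Delta|\le\frac{|Q(\delta)|}{\delta}+C\Bigl(\frac1\delta+N\delta\Bigr),
\qquad0<\delta\le\delta_0.
\end{equation}
Since $\int_0^\infty(1-\cos\omega\delta)\,\delta^{-2}d\delta=\pi|\omega|/2$, we have
\[
\int_0^\infty\frac{|Q(\delta)|}{\delta^2}\,d\delta
\le\pi\|f\|_{L^2}\|g\|_{L^2}\le CN,
\]
where the $L^2$ norms use the Euclidean norm of $\R^{nN}$. Integrating
\eqref{eq:scale} against $d\delta/\delta$ over $[\delta_0/N,\delta_0]$ gives
$|\Delta|\log N\le CN$.
\end{proof}

For part (b) we shift the whole stack in time and pay for the mismatch only in the
boundary terms. Comparisons of this type go back to Mermin--Wagner arguments in
statistical mechanics \cite{Pf}.

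\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
By Lemma~\ref{lem:needle} we may use Lemma~\ref{lem:block}. Since $\Delta$ is
additive over intervals, we may assume that $t-s\le\tau/4$. For a small
$\varepsilon$ of either sign, put
\[
Y_s=X(s+\varepsilon)-X(s),\qquad Y_t=X(t+\varepsilon)-X(t).
\]
Define $\tilde X(r)=X(r+\varepsilon)-Y_s$ on $[s,t]$. On $[t,t+\tau/4]$ let
$\tilde X-X$ go affinely from $Y_t-Y_s$ to $0$. The translates of $[s,t+\tau/4]$ by
multiples of $\tau$ are disjoint, so $\tilde X-X$ defines a compactly supported
Lipschitz variation $h$ of $q$, with $|h|\le2M|\varepsilon|$. There is $c>0$ such
that, for $|\varepsilon|\le c$, this variation is admissible and stays in the region
described in (H).

The boundary terms change by $O(t-s+|\varepsilon|)$. Write $\approx$ for equality
up to $O(|\varepsilon|+N\varepsilon^2)$. A change of variables, Taylor's formula and
\eqref{eq:blockEL} give
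\begin{align*}
\int_s^t\cL(r,\tilde X,\dot{\tilde X})\,dr
&=\int_{s+\varepsilon}^{t+\varepsilon}\cL(r-\varepsilon,X-Y_s,V)\,dr\\
&\approx\int_{s+\varepsilon}^{t+\varepsilon}\cL\,dr
-\varepsilon\int_s^t\cL_r\,dr-\bigl(P(t)-P(s)\bigr)\cdot Y_s.
\end{align*}
On $[t,t+\tau/4]$ both $\tilde X-X$ and its derivative are $O(\varepsilon)$. By
\eqref{eq:blockEL}, the integral of $\cL$ over this interval changes by
$\approx-P(t)\cdot(Y_t-Y_s)$. The total change in the integral of $\cL$ is therefore
\[
\approx-\Bigl(P(t)\cdot Y_t-\int_t^{t+\varepsilon}\cL\Bigr)
+\Bigl(P(s)\cdot Y_s-\int_s^{s+\varepsilon}\cL\Bigr)-\varepsilon\int_s^t\cL_r.
\]
By Lemma~\ref{lem:block}, the first bracket is
$\approx\int_t^{t+\varepsilon}S\approx\varepsilon H(t)$. Likewise, the second is
$\approx\varepsilon H(s)$. So the total change is $\approx-\varepsilon\Delta$, and
minimality yields
\[
\varepsilon\Delta\le C\bigl(t-s+|\varepsilon|+N\varepsilon^2\bigr).
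\]
Take $\varepsilon=\pm c\sqrt{(t-s)/(\tau N)}$.
\end{proof}

We turn to general symmetries. A transformation $\bar t=t+\varepsilon\eta(t,q)$
preserves the delay along all trajectories exactly when $\eta$ is a $\tau$-periodic
function of $t$ alone. For such $\eta$, the invariance condition of
\cite[Definition~9]{FOT} has the following pointwise form.

\begin{definition}[Invariance up to a gauge term]
\label{def:inv}
Let $\eta(t)$, $\xi(t,q)$ and $\Phi(t,q,q^-)$ be of class $\mathcal C^1$, with $\eta$
$\tau$-periodic. The action is invariant under $(\eta,\xi)$ up to $\Phi$ if, almost
everywhere along every Lipschitz function,
\begin{equation}
\label{eq:inv}
\partial_1L\,\eta+\partial_2L\cdot\xi+\partial_3L\cdot(\dot\xi-\dot q\dot\eta)
+\partial_4L\cdot\xi^-+\partial_5L\cdot(\dot\xi^--\dot q^-\dot\eta)+L\dot\eta=\dot\Phi.
\end{equation}
\end{definition}

\begin{theorem}[Averaged Noether theorem with time delay]
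\label{thm:noether}
Assume (H) and invariance in the sense of Definition~\ref{def:inv}. Suppose that
$\xi$ and $\dot\xi$ are bounded along $q$, and let $\mathcal N=p\cdot\xi-E\eta-\Phi$
be the Noether quantity of \cite[Theorem~11]{FOT}. Then, for $N,s,t$ as in
Theorem~\ref{thm:main},
\[
\Bigl|\frac1N\sum_{k=0}^{N-1}\bigl\{\mathcal N(t+k\tau)-\mathcal N(s+k\tau)\bigr\}\Bigr|\le
\begin{cases}
C/\log N&\text{if $q$ is a Weierstrass extremal,}\\
C/\sqrt N&\text{if $q$ is a $\rho$-minimizer.}
\end{cases}
\]
Here $C$ depends also on the bounds for $\eta,\dot\eta,\xi,\dot\xi$. In both cases,
every almost everywhere limit of a subsequence of the averages
$\frac1N\sum_{k=0}^{N-1}\mathcal N(\cdot+k\tau)$ is constant.
\end{theorem}

\begin{proof}
Let $\Sigma f(r)=\sum_{k=0}^{N-1}f(r+k\tau)$. Apply $\Sigma$ to \eqref{eq:inv}, shift
the index in the delayed terms, and use \eqref{eq:EL}. This gives
\[
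\frac{d}{dr}\,\Sigma(p\cdot\xi-\Phi)=\dot\eta\,\Sigma E-\eta\,\Sigma\partial_1L[q]+O(1).
\]
Substitute $\Sigma E(r)=\Sigma E(s)-\int_s^r\Sigma\partial_1L[q]+D_N(s,r)$ and
integrate by parts over $[s,t]$. We obtain
\[
\Sigma\mathcal N(t)-\Sigma\mathcal N(s)
=\int_s^t\dot\eta(r)D_N(s,r)\,dr-\eta(t)D_N(s,t)+O(1),
\]
and Theorem~\ref{thm:main} applies.
\end{proof}

% ------------------------

\section{Both rates are optimal}
\label{sec:sharp}

In this section $\tau=1$, and we call the interval $[k,k+1)$ the \emph{site} $k$.
All Lagrangians are autonomous, so $D_N$ is a sum of energy differences.

\subsection{Weierstrass extremals}

\begin{theorem}[Optimality of the rate $N/\log N$]
\label{thm:sharpW}
There are an autonomous $\mathcal C^\infty$ Lagrangian with $n=15$ and a Weierstrass
extremal satisfying (H) with the following property. For some $c>0$ and infinitely
many $N$, we have $D_N(s,t)\ge cN/\log N$ on a set of pairs $(s,t)$ of positive
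measure. Every derivative of $L$ is bounded on the region in (H).
\end{theorem}

The example consists of trains of wheels whose angular velocities double from site
to site. Each train carries a fixed power between a slow clock and a fast common
shaft. This imitates the constant energy flux of dyadic cascades in turbulence
\cite{Ey,KP}. A train reaching frequency $2^J$ occupies $J+1$ sites, which accounts
for the logarithm.

\begin{proof}
\emph{Step 1: the Lagrangian.}
Let $\alpha,\beta\ge0$ be smooth and $1$-periodic. We take $\alpha$ supported in
$(0,\frac12)+\Z$ and symmetric about $\frac14$, with $\int_0^1\alpha=2\pi$. We take
$\beta$ supported in $(\frac12,1)+\Z$, with $\int_0^1\beta=1$. Put
\[
\Theta(z)=\int_0^z\alpha,\qquad\gamma(z)=\alpha(z)\cos2\pi z,\qquad
\Gamma(z)=\int_0^z\alpha\gamma.
\]
Then $|\gamma|\le\alpha$, $\Gamma(\frac14)>0$, and $\Gamma=0$ on $[\frac12,1]$.

The coordinates are $z,\mu,x,x',c_1,\dots,c_7\in\R$ and $\zeta,\zeta'\in\R^2$; primes
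are labels, not derivatives. Write $\theta=\dot x$ and $\varphi=\dot x'$. Let
$\sigma(u)=1-\cos u$ and
\[
G(\zeta,\theta,c)=\zeta_1\dot\zeta_2
-\alpha(z)(\zeta_1\cos\theta+\zeta_2\sin\theta)+c\,\beta(z)\zeta_2.
\]
Define
\begin{align*}
L={}&\mu(\dot z-1)+G(\zeta,\theta,c_6)+G(\zeta',\varphi,c_7)
+\alpha(z)\,c_5^2\,\sigma(\varphi-\varphi^-)\\
&+\gamma(z)\bigl\{c_1^3\sin(\theta-\Theta(z))+c_2^3\sin(\theta-2\theta^-)
+c_3^3\sin(\varphi-\theta)+c_4^3\sin(\varphi-\varphi^-)\bigr\}.
\end{align*}
This function is $1$-periodic in $z$ and independent of $x$ and $x'$.

\emph{Step 2: the trajectory.}
Let $\varepsilon>0$ be a small constant, fixed in Step 3. For even $J\ge2$ let
$\nu=2^{J/2}$. A \emph{train} consists of $J+1$ consecutive sites $k$, with levels
$j_k=0,1,\dots,J$. The $J$th \emph{block} consists of $\nu$ trains on which
$\varepsilon_k=\varepsilon$, followed by $\nu$ trains on which
$\varepsilon_k=-\varepsilon$. On this block we set $J_k=J$ and
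\[
a_k=\varepsilon_k\mathbf 1_{\{j_k=0\}},\qquad
b_k=\varepsilon_k2^{-j_k}\mathbf 1_{\{j_k\ge1\}},\qquad
e_k=\varepsilon_k2^{-J}\mathbf 1_{\{j_k=J\}}.
\]
We set $d_k=0$ at its first site and $d_k=1$ at the others. Place the blocks
$J=2,4,6,\dots$ consecutively on $k\ge0$. For $k<0$ set
$j_k=J_k=a_k=b_k=e_k=d_k=0$. Let $T_k=\sum_{l<k}e_l$. The $e_l$ sum to zero over
each block, so
\begin{equation}
\label{eq:torque}
T_k^2\le\varepsilon^22^{-J_k},\qquad T_k=0\text{ whenever }d_k=0.
\end{equation}

Let $z(t)=t$, $r_k=2^{-j_k}$ and $r_k'=2^{-J_k}$. At time $k+t$, with $0\le t<1$,
choose $\theta,\varphi\in[0,2\pi)$ such that
\[
\theta\equiv2^{j_k}\Theta(t),\qquad\varphi\equiv2^{J_k}\Theta(t)\pmod{2\pi},
\]
and put $\mu=-\alpha(t)(r_k+r_k')-a_k\Gamma(t)$. For $t\le\frac12$ put
\[
\zeta=r_k(\cos\theta,\sin\theta),\quad\zeta'=r_k'(\cos\varphi,\sin\varphi),\quad
(c_1^3,c_2^3,c_3^3,c_4^3,c_5)=(a_k,b_k,e_k,T_k,d_k).
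\]
For $t\ge\frac12$ put $c_6=r_{k+1}-r_k$, $c_7=r_{k+1}'-r_k'$ and
\[
\zeta=\Bigl(r_k+c_6\int_0^t\beta,\ 0\Bigr),\qquad
\zeta'=\Bigl(r_k'+c_7\int_0^t\beta,\ 0\Bigr).
\]
On the half-sites where $c_i$ has not been defined, interpolate it affinely. The
trajectory is Lipschitz, and all coordinates other than $z,x,x'$ are bounded. Hence
every derivative of $L$ is bounded on the region in (H).

\emph{Step 3: the Weierstrass condition.}
The velocities other than $\theta,\varphi$ enter $L$ affinely, with coefficients
that depend only on positions. They therefore drop out of \eqref{eq:W}. Perturb
$\theta$ and $\varphi$ at time $k+t$ by $u_k$ and $v_k$. For $t\ge\frac12$ nothing
changes. For $t<\frac12$, whenever one of $c_1,\dots,c_5$ is nonzero, the argument of
the corresponding sine or $\sigma$ lies in $2\pi\Z$. So the action sum changes by
$\alpha(t)A+\gamma(t)B$, where
\begin{align*}
A&=\sum_k\bigl\{r_k\sigma(u_k)+r_k'\sigma(v_k)+d_k\sigma(v_k-v_{k-1})\bigr\},\\
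B&=\sum_k\bigl\{a_k\sin u_k+b_k\sin(u_k-2u_{k-1})+e_k\sin(v_k-u_k)
+T_k\sin(v_k-v_{k-1})\bigr\}.
\end{align*}
We claim that $|B|\le A$. Let $R_m(u,v)=\sin(u-mv)-\sin u+m\sin v$. By construction,
\[
a_k+b_k-2b_{k+1}-e_k=0,\qquad e_k+T_k-T_{k+1}=0.
\]
These are the coefficients of $\sin u_k$ and $\sin v_k$ when $B$ is written in terms
of $R_1$ and $R_2$. Hence
\[
B=\sum_k\bigl\{b_kR_2(u_k,u_{k-1})+e_kR_1(v_k,u_k)+T_kR_1(v_k,v_{k-1})\bigr\}.
\]
The functions $R_1,R_2$ are smooth on the torus and vanish at the origin together
with their gradients. So $|R_m(u,v)|\le C_0(\sigma(u)+\sigma(v))$ for $m=1,2$ and
some $C_0\ge1$. Moreover,
$R_1(u,v)=4\sin\frac{u-v}2\sin\frac u2\sin\frac v2$, which gives
$|TR_1(u,v)|\le\sigma(u-v)+T^2\sigma(u)$. Together with \eqref{eq:torque}, these
bounds yield
\[
|B|\le\sum_k\bigl\{2C_0\varepsilon\,r_k\sigma(u_k)
+(C_0\varepsilon+\varepsilon^2)\,r_k'\sigma(v_k)+d_k\sigma(v_k-v_{k-1})\bigr\}.
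\]
The claim follows with $\varepsilon=1/(2C_0)$. Thus $\alpha A+\gamma B\ge0$, with
equality at $u=v=0$. The gradient at this minimum vanishes, so the momenta of $x$
and $x'$ are zero, and \eqref{eq:W} holds.

\emph{Step 4: the Euler--Lagrange equations.}
They hold for $x,x'$ by Step 3, and for $\mu$ because $\dot z=1$. For $i\le5$ we have
$\partial L/\partial c_i=0$. Indeed, on the first half of a site either $c_i$ or its
trigonometric factor vanishes, and on the second half $\alpha=\gamma=0$. The equations
for $c_6,c_7$ are $\beta\zeta_2=\beta\zeta_2'=0$, and they hold. The equations for
$\zeta$ are
\[
\dot\zeta_1=-\alpha\sin\theta+c_6\beta,\qquad\dot\zeta_2=\alpha\cos\theta.
\]
They hold by construction, and so do those for $\zeta'$. The equation for $z$ is
$\dot\mu=-\dot\alpha\,(r_k+r_k')-a_k\alpha\gamma$, which holds by the definition of $\mu$.

\emph{Step 5: the energy.}
The only nonzero momenta are $\mu$, $\zeta_1$ and $\zeta_1'$. Therefore
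\[
E(k+t)=\mu+\alpha(t)(r_k+r_k')=-a_k\Gamma(t).
\]
Let $k$ be the first site of the $J$th block, and let $N=\nu(J+1)$. For $s$ near
$\frac14$ and $t\in(\frac12,1)$ we get $D_N(k+s,k+t)=\varepsilon\nu\Gamma(s)$. Since
$J\le2\log_2N$, this is at least $cN/\log N$.
\end{proof}

\subsection{Minimizers}

\begin{theorem}[Optimality of the rate $\sqrt N$]
\label{thm:sharpM}
In each of the following two cases there are an autonomous $\mathcal C^\infty$
Lagrangian with $n=4$ and constants $M,c>0$ with this property: for every large $N$
there is a $\frac14$-minimizer $q_N$, with $|\dot q_N|\le M$, for which the stated
inequality holds for almost all $s\in(\frac18,\frac14)$ and $t\in(\frac12,1)$.
\begin{enumerate}
\item[(i)] $L$ and its first two derivatives are bounded for bounded velocities, and
$D_N(s,t)\ge c\sqrt N$.
\item[(ii)] $L$ and each of its derivatives are bounded for bounded velocities, and
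$D_N(s,t)\ge c\sqrt{N/\log N}$.
\end{enumerate}
\end{theorem}

Here the shaft takes discrete values, which makes it rigid. It pushes about
$\lambda^{-2}$ clocks, each with a force of order $\lambda$, while each clock stores
an action of order $\lambda^2$ only.

\begin{proof}
\emph{Step 1: the Lagrangians.}
Let $\chi,\Psi:\R\to[0,1]$ be smooth and even. We take $\chi=1$ on
$[-\frac14,\frac14]$ and $\chi=0$ outside $(-\frac12,\frac12)$. We take $\Psi$
$1$-periodic, with $\Psi(u)=u^2$ for $|u|\le\frac14$ and $\Psi\ge\frac1{16}$ on
$[\frac14,\frac34]$. Put
\[
a(\theta)=\sum_{i=1}^{100}\chi(\theta-i),\qquad
b(\theta)=\sum_{i=1}^{100}\frac i{100}\,\chi(\theta-i).
\]
The coordinates are $y,z,x,x'$. With $\theta=\dot x$ and $w=\dot x'$, let
\[
L=\sin^2\pi\theta+(\theta-\theta^-)^2+200\,\chi(z-1)(\dot y-1)^2+a(\theta)R,
\]
where, in the two cases,
\begin{align*}
\text{(i)}\quad R&=\chi(z-1)\sum_{J\ge1}\chi(x'-J)\,4^{-J}\,\Psi\bigl(b(\theta)-2^Jy\bigr),\\
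\text{(ii)}\quad R&=\chi(z-1)\Psi(w-y)+\chi(z-2)\Psi(w-2w^-)
+\chi(z-3)\Psi\bigl(b(\theta)-2w^-\bigr).
\end{align*}
All terms are nonnegative, and the derivatives are bounded as stated.

Fix $J\ge3$, and put $\lambda=2^{-J}$ and $\nu=4^J/64$. We give each site a label,
which will be the value of $z$ on the first half of that site. In case (i), a
\emph{unit} is a single site labelled $1$, and $x'\equiv J$. In case (ii), a unit
consists of $J+1$ consecutive sites labelled $1,2,\dots,2,3$. Place $\nu$ units
consecutively, starting at site $0$. Label all other sites $0$.

\emph{Step 2: the effective potential.}
Suppose that $z$ equals the labels and that $b(\theta)$ has a common value $b$ on a
unit. Let $y$ be the clock at the first site of the unit. We claim that the least
value, over the $w$'s, of the sum of $R$ over the unit has the form $U(y-\lambda b)$.
Here $U$ is continuous and $\lambda$-periodic, and for some $\kappa\in[\frac34,1]$,
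\begin{equation}
\label{eq:U}
0\le U\le\lambda^2,\qquad U(e)=\kappa e^2\ \text{ for }|e|\le\tfrac\lambda4,\qquad
U\ge\tfrac{\kappa\lambda^2}{16}\ \text{ on }\bigl[\tfrac\lambda4,\tfrac{3\lambda}4\bigr].
\end{equation}
In case (i), $U(e)=\lambda^2\Psi(e/\lambda)$. In case (ii), let
$s_0,\dots,s_J\in[-\frac12,\frac12]$ be the successive arguments of $\Psi$, reduced
modulo $1$. As the $w$'s vary, these are subject only to the constraint
\[
\sum_{i=0}^J2^{-i}s_i\equiv\lambda b-y\pmod\lambda.
\]
By the Cauchy--Schwarz inequality, the least value of $\sum s_i^2$ is
$\kappa\operatorname{dist}(y-\lambda b,\lambda\Z)^2$, where
$\kappa^{-1}=\sum_{i=0}^J4^{-i}$. This value is below $\frac1{16}$, so it is also the
least value of $\sum\Psi(s_i)$. The claim follows.

\emph{Step 3: one clock.}
Choose a step function $\theta:[0,\frac12]\to\{1,\dots,100\}$ such that
$\lambda b(\theta(t))\equiv t+d(t)\pmod\lambda$, where
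\[
|d-\tfrac\lambda8|\le\tfrac\lambda{200}\ \text{ on }[0,\tfrac14),\qquad
|d+\tfrac\lambda8|\le\tfrac\lambda{200}\ \text{ on }[\tfrac14,\tfrac12].
\]
Let $u$ minimize
\[
I(u)=\int_0^{1/2}\bigl\{200\,\dot u^2+U(u-d)\bigr\}\,dt
\]
over $H^1(0,\frac12)$, with free endpoints. Since $U$ is continuous and periodic, a
minimizer exists, and we may assume that $|u(0)|\le\lambda/2$. We have
\[
I(u)\le I(0)\le\tfrac12\kappa(0.13\lambda)^2=0.00845\,\kappa\lambda^2.
\]
By the Cauchy--Schwarz inequality, $u$ oscillates by at most $\lambda/200$.

Suppose that $u(0)>\lambda/10$. Then $u-d\in[0.215\lambda,0.635\lambda]$ on
$[\frac14,\frac12]$, and \eqref{eq:U} gives
$I(u)\ge\frac14\kappa(0.215\lambda)^2>I(0)$, a contradiction. The interval
$[0,\frac14)$ excludes $u(0)<-\lambda/10$ in the same way. Hence
$|u-d|\le0.235\lambda$ throughout, and $u-d\le-0.015\lambda$ on $[0,\frac14)$. In
particular $I$ is quadratic near $u$, so $200\ddot u=\kappa(u-d)$ and $\dot u(0)=0$.
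It follows that
\begin{equation}
\label{eq:push}
|\dot u|\le1\ \text{ on }[0,\tfrac12],\qquad
200\,\dot u\le-\lambda/1000\ \text{ on }[\tfrac18,\tfrac14].
\end{equation}

\emph{Step 4: the trajectory.}
Set $\theta=0$ on $(\frac12,1)$ and extend $\theta$ with period $1$. Extend $u$ to a
continuous $1$-periodic function that is constant on $[0.5,0.7]$ and on $[0.8,1]$,
and affine on $[0.7,0.8]$. Put $y(t)=t+u(t)$. On each site $k$, let $z$ equal the
label on $k+[0,0.5]$, vanish on $k+[0.7,0.8]$, and be affine on the remaining
intervals. In case (ii), let $w\in[0,1)$ realize the minimum of Step 2 on the first
halves of the sites of each unit, and let $w=0$ wherever it is not used. The
Lipschitz constant of this trajectory is bounded independently of $J$. The
Lagrangian vanishes along it outside the first halves of the sites of the units.
Its total action is $\nu I(u)$.

\emph{Step 5: minimality.}
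Consider a compactly supported variation of size at most $\frac14$, and mark the
varied quantities with tildes. On the first half of each site, the variation does
not change any factor $\chi(z-i)$. In case (i) it does not change the factors
$\chi(x'-J)$ either. Let $Z$ be the set of $t\in[0,\frac12]$ such that
$|\tilde\theta(k+t)-\theta(t)|>\frac14$ for some $k$.

For $t\in Z$, consider the first $k$ at which this deviation exceeds $\frac18$. If the
deviation there is at most $\frac14$, then $\sin^2\pi\tilde\theta\ge\frac1{64}$.
Otherwise $(\tilde\theta-\tilde\theta^-)^2\ge\frac1{64}$. So the first two terms of
$L$ contribute at least $|Z|/64$ to the action.

Now take a unit with first site $k$, and put $\tilde u(t)=\tilde y(k+t)-k-t$. For
$t\in[0,\frac12]\setminus Z$, the values of $a$ and $b$ are unchanged at every site.
So the sum of $a(\tilde\theta)\tilde R$ over the unit is at least $U(\tilde u-d)$.
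For $t\in Z$, this sum is at least $0\ge U(\tilde u-d)-\lambda^2$. Hence the last two
terms of $L$ contribute at least $I(\tilde u)-\lambda^2|Z|$ on this unit. Altogether,
the varied action is at least
\[
\nu I(u)+\bigl(\tfrac1{64}-\nu\lambda^2\bigr)|Z|=\nu I(u).
\]
The trajectory is therefore a $\frac14$-minimizer.

\emph{Step 6: the energy.}
The momentum of $z$ is zero. So is that of $x$, because $\theta=\theta^-$ is an
integer and $a,b$ are constant near the integers. So is that of $x'$, because $w$ is
either absent from $L$ or minimizing. The momentum of $y$ is $400\,\chi(z-1)\dot u$.
Thus $E=0$ on the sites labelled $0$ and on the second half of every site. At a phase
$s\in(\frac18,\frac14)$, by \eqref{eq:push}, the sum of $E$ over a unit is
\[
400\,\dot u+200\,\dot u^2-U(u-d)\le200\,\dot u\le-\lambda/1000.
\]
If the first $N$ sites contain all the units, then
$D_N(s,t)\ge\nu\lambda/1000=\sqrt\nu/8000$. Given $N$, take the largest $J$ for which
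they do. Then $\nu\ge N/4$ in case (i), and $\nu\ge cN/\log N$ in case (ii).
\end{proof}

\begin{remark}
Theorem~\ref{thm:sharpM} rules out any extension of \eqref{eq:flux} to Lipschitz
minimizers with a uniformly bounded flux. Indeed, suppose that each $q_N$ satisfies
\[
E(t)-E(s)=\mathcal F_N(s+\tau,t+\tau)-\mathcal F_N(s,t)
\quad\text{for almost all } s<t\le s+\tau,
\]
where $\mathcal F_N$ may depend on the whole trajectory. Then
$|D_N|\le2\|\mathcal F_N\|_\infty$, so $\|\mathcal F_N\|_\infty\to\infty$, although the
Lagrangian and the constants in (H) are fixed. We do not know whether the logarithm
in case (ii) can be removed.
\end{remark}

% ------------------------

\section{Higher-order problems with time delay}
\label{sec:HO}

Let $m\ge1$, and let $L\in\mathcal C^2$ depend on
\[
[q]^m(t)=\bigl(t,q(t),\dots,q^{(m)}(t),q(t-\tau),\dots,q^{(m)}(t-\tau)\bigr).
\]
Hypothesis (H) now means that $\dot q,\dots,q^{(m)}$ are bounded by $M$, and that $L$
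and its first two derivatives are bounded by $M'$ wherever the arguments of order
below $m$ are within distance $1$ of those of $[q]^m(t)$ and those of order $m$ have
norm at most $M+1$. Put
\[
L_i(t)=\partial_{i+2}L[q]^m(t)+\partial_{i+m+3}L[q]^m(t+\tau),\qquad i=0,\dots,m.
\]
Following \cite[Section~5]{FOT}, we call $q$ an extremal if there are locally
Lipschitz functions $\psi^j$ such that
\[
\psi^0=0,\qquad\psi^m=L_m,\qquad\dot\psi^j=L_{j-1}-\psi^{j-1}\quad(1\le j\le m).
\]
The energy is $E=\sum_{j=1}^m\psi^j\cdot q^{(j)}-L[q]^m$, and $D_N$ is defined as
before. In \eqref{eq:W} we now perturb $q^{(m)}$, with $\psi^m$ in place of $p$.
Variations are compactly supported functions $h\in W^{m,\infty}$ with
$|h^{(i)}|\le\rho$ for $i<m$.

\begin{theorem}[Higher-order averaged DuBois--Reymond condition]
With these definitions, Theorem~\ref{thm:main} holds for problems of order $m$, with
constants that depend also on $m$.
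\end{theorem}

\begin{proof}
Let $X$, $V$ and $P$ be the stacks of $(q,\dots,q^{(m-1)})$, of $q^{(m)}$ and of
$(\psi^1,\dots,\psi^m)$. Then $\dot X=AX+BV$, where $A$ is the nilpotent shift at each
site and $B$ is the inclusion of the last component. The equations for $\psi^j$ give,
in place of \eqref{eq:blockEL},
\[
\|B^{\mathsf T}P-\cL_V\|_*\le C,\qquad\|\dot P+A^{\mathsf T}P-\cL_X\|_*\le C.
\]
On $[r_0,r_0+1]$, the bounded function $\psi^m$ differs by $O(1)$ from the polynomial
$\sum_{i<m}\psi^{m-i}(r_0)(r_0-r)^i/i!$. Hence all the $\psi^j$ and $\dot\psi^j$ are
bounded. Also, whenever $\dot Y=AY+BW$,
\begin{equation}
\label{eq:adj}
\cL_X\cdot Y+\cL_V\cdot W=\frac{d}{dr}(P\cdot Y)+O(\|Y\|+\|W\|).
\end{equation}

In the proof of Lemma~\ref{lem:needle}, take $h^{(m)}=w_k$ on the short intervals, and
replace the affine return by Hermite interpolation of degree $2m-1$. The return then
costs $-\delta\sum_k\psi^m(t_k)\cdot w_k+O(\delta^2)$, as required.
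Lemma~\ref{lem:block} holds with the same proof for
\[
S=P\cdot\dot X-\cL,\qquad H=\max_{\|W\|\le M}\bigl\{P\cdot(AX+BW)-\cL(r,X,W)\bigr\}.
\]
Expanding in $(r,X,P)$ gives \eqref{eq:step} with $\dot X$ in place of $V$. Part (a)
follows as before.

For (b), put $\tilde X(r)=X(r+\varepsilon)-e^{(r-s)A}Y_s$ on $[s,t]$. This solves the
linear system with control $V(r+\varepsilon)$ and initial value $X(s)$. Return to $X$ on
$[t,t+\tau/4]$ by Hermite interpolation. By \eqref{eq:adj}, the two momentum terms in
the earlier computation become
\[
-P(t)\cdot e^{(t-s)A}Y_s+P(s)\cdot Y_s\qquad\text{and}\qquad
-P(t)\cdot\bigl(Y_t-e^{(t-s)A}Y_s\bigr).
\]
Their sum is again $P(s)\cdot Y_s-P(t)\cdot Y_t$, and the rest of the proof is unchanged.
\end{proof}

% ------------------------

\begin{thebibliography}{99}

\bibitem{BS}
B. Bakker and A. Scheel,
Spatial Hamiltonian identities for nonlocally coupled systems,
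Forum Math. Sigma {\bf 6} (2018), e22.

\bibitem{BV}
A. Boccia and R. B. Vinter,
The maximum principle for optimal control problems with time delays,
SIAM J. Control Optim. {\bf 55} (2017), 2905--2935.

\bibitem{DKM}
V. A. Dorodnitsyn, R. V. Kozlov and S. V. Meleshko,
Symmetries and first integrals for variational ODEs with delay,
arXiv:2303.09102 (2023).

\bibitem{Ey}
G. L. Eyink,
Energy dissipation without viscosity in ideal hydrodynamics I. Fourier analysis and
local energy transfer,
Phys. D {\bf 78} (1994), 222--240.

\bibitem{FOT}
G. S. F. Frederico, T. Odzijewicz and D. F. M. Torres,
Noether's theorem for nonsmooth extremals of variational problems with time delay,
Appl. Anal. {\bf 93} (2014), 153--170; arXiv:1212.4932.

\bibitem{FT}
G. S. F. Frederico and D. F. M. Torres,
Noether's symmetry theorem for variational and optimal control problems with time delay,
Numer. Algebra Control Optim. {\bf 2} (2012), 619--630.

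\bibitem{Gu}
T. Guinn,
Reduction of delayed optimal control problems to nondelayed problems,
J. Optim. Theory Appl. {\bf 18} (1976), 371--377.

\bibitem{Hu}
D. K. Hughes,
Variational and optimal control problems with delayed argument,
J. Optim. Theory Appl. {\bf 2} (1968), 1--14.

\bibitem{KP}
N. H. Katz and N. Pavlovi\'c,
Finite time blow-up for a dyadic model of the Euler equations,
Trans. Amer. Math. Soc. {\bf 357} (2005), 695--708.

\bibitem{Pf}
C.-E. Pfister,
On the symmetry of the Gibbs states in two-dimensional lattice systems,
Comm. Math. Phys. {\bf 79} (1981), 181--188.

\bibitem{PBGM}
L. S. Pontryagin, V. G. Boltyanskii, R. V. Gamkrelidze and E. F. Mishchenko,
{\it The mathematical theory of optimal processes},
Interscience, New York, 1962.

\bibitem{SMT}
S. P. S. Santos, N. Martins and D. F. M. Torres,
Variational problems of Herglotz type with time delay: DuBois--Reymond condition and
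Noether's first theorem,
Discrete Contin. Dyn. Syst. {\bf 35} (2015), 4593--4610.

\bibitem{T}
D. F. M. Torres,
Proper extensions of Noether's symmetry theorem for nonsmooth extremals of the calculus
of variations,
Commun. Pure Appl. Anal. {\bf 3} (2004), 491--500.

\end{thebibliography}

\end{document}
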